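# Bandit Optimal Transport with Product or Radial Kernel Costs Has No Curse of Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bandit Optimal Transport, an agent repeatedly couples two known marginals and observes only a noisy value of an unknown cost. Existing worst-case regret bounds require a known decay rate for the coefficients of the cost, and become linear as this decay weakens. We show that the marginal constraints can replace this assumption. If the cost lies in the unit ball of the reproducing kernel Hilbert space of a known product kernel bounded by one, then expected regret $\mathcal O(T^{9/10})$ is achievable. The constant depends only on the noise level. It does not depend on the dimension, the kernel or the marginals, which an adversary may change at every round. Up to logarithms, the same holds for every scale mixture of Gaussian kernels, and for fixed marginals the mixture need not be known. In the worst case over dimensions and marginals, the exponent $9/10$ is optimal for every non-constant mixture, whatever its smoothness. For fixed marginals and bilinear costs bounded in Schatten $p$-norm, $2\le p\le\infty$, the exact worst-case exponent is $1-1/(4p+2)$.

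## 1 Introduction

Optimal Transport (OT) asks how to pair a supply with a demand at the least total cost. It began as a question of logistics and is now a standard model of matching markets. In such markets each participant has many attributes, and dimension is the usual obstacle to learning. For instance, empirical transport distances converge more slowly as the dimension grows (Weed and Bach, 2019).

Croissant (2025) introduced a sequential version of the problem, Bandit Optimal Transport (BOT). The agent knows the marginals but not the cost, submits a plan at each round, and receives one noisy number. That paper argues that the geometry of OT should itself help the learner, and so permit larger hypothesis classes than kernel bandits can handle. Its theorems stop short of showing this. They contain a log-determinant, which is bounded by assuming that the coefficients of the cost decay at a known rate in a known basis.

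We prove that this effect exists for kernel costs, and we determine its size. A marginal with features of norm at most one has at most $n$ principal directions of variance above $1/n$. A plan must move all of the mass, so it cannot concentrate on the other directions. The set of plans is therefore close to a low-dimensional space, however large the ambient space is.

**Contributions.** The table gives the orders in $T$ of our bounds on the expected regret. Throughout, the features, the norm of the unknown cost and the noise variance are bounded. "Radial" means a non-constant scale mixture of Gaussian kernels.

| Cost class | Marginals | Upper bound | Lower bound |
|---|---|---|---|
| Known product kernel | adversarial | $T^{9/10}$ | $T^{9/10}$ |
| Known radial kernel | adversarial | $T^{9/10}\log^{1/2}T$ | $T^{9/10}$ |
| Unknown radial kernel | fixed | $T^{9/10}\log^{7/2}T$ | $T^{9/10}$ |
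| Schatten $p$-ball, $2\le p\le\infty$ | fixed | $T^{1-1/(4p+2)}$ | $T^{1-1/(4p+2)}$ |

The upper bounds hold in all dimensions and for all marginals. The lower bounds use fixed marginals, in a dimension that grows with $T$. If one marginal is left free, the worst-case regret becomes linear. We do not claim that our optimal algorithm is computationally efficient, but for product kernels and finitely supported marginals we give an efficient one with regret $\mathcal O(T^{12/13})$.

**Organisation.** Section 2 defines the cost classes and the game. Section 3 reviews earlier work and the obstacles. Section 4 presents the algorithm and the results, and Section 5 lists open questions. The appendices contain all proofs not given in the text.

## 2 Setting

### 2.1 The transport problem and its costs

Let $\mu,\nu$ be probability measures on Polish spaces $\mathcal X,\mathcal Y$, and let $\Pi(\mu,\nu)$ be the set of their couplings, or *plans*. Write

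$$\langle c|\pi\rangle:=\int c\,\mathrm d\pi,\qquad \mathrm{Kant.}(\mu,\nu,c):=\inf_{\pi\in\Pi(\mu,\nu)}\langle c|\pi\rangle .$$

The true cost is $c^*=c_0+c$. The baseline $c_0$ is known, bounded and measurable, and may be zero. The unknown part $c$ belongs to one of the classes below. We write $\|\cdot\|_p$ for the Schatten norm, so $\|\cdot\|_2$ is the Hilbert–Schmidt norm and $\|\cdot\|_\infty$ the operator norm.

**Product kernels.** Let $\phi:\mathcal X\to H$ and $\psi:\mathcal Y\to H'$ be measurable maps into the unit balls of separable real Hilbert spaces. Define

$$\mathcal C_p(\phi,\psi):=\big\{(x,y)\mapsto\langle\phi(x),A\psi(y)\rangle:\ \|A\|_p\le1\big\}.\tag{1}$$

Then $\mathcal C_2(\phi,\psi)$ is the unit ball of the Reproducing Kernel Hilbert Space (RKHS) of the product kernel $\langle\phi(x),\phi(x')\rangle\langle\psi(y),\psi(y')\rangle$. Examples include Gaussian kernels of any bandwidth and, for bounded attributes, the affinity-matrix model of Dupuy and Galichon (2014). Balls of other radii are handled by rescaling.

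These classes also contain the phase-space model behind Croissant (2025, Eq. 4), in which $\langle c|\pi\rangle$ is an $L^2(\varrho)$ inner product with the Fourier transform of $\pi$. Suppose that

$$c(z)=\operatorname{Re}\int f(\omega)e^{i\langle\omega,z\rangle}\,\mathrm d\varrho(\omega),\qquad z=(x,y),$$

where $\varrho=\varrho_1\otimes\varrho_2$ is a product probability measure, such as that paper's choice $\mu\otimes\nu$. Take $\phi(x)=(\cos\langle\cdot,x\rangle,\sin\langle\cdot,x\rangle)\in L^2(\varrho_1;\mathbb R^2)$, and $\psi$ likewise. The addition formulae give $c\in\sqrt2\,\|f\|_{L^2(\varrho)}\,\mathcal C_2(\phi,\psi)$, with no decay condition on $f$. For us this representation is a hypothesis. It does not follow from $c\in L^2(\varrho)$, because Plancherel's identity fails for a general reference measure.

**Radial kernels.** Here $\mathcal X$ and $\mathcal Y$ are Euclidean spaces of any dimension, or separable Hilbert spaces. For a probability measure $w$ on $[0,\infty)$, let $\mathcal C_w$ be the unit ball of the RKHS of

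$$K_w(z,z'):=\int e^{-s\|z-z'\|^2}\,\mathrm dw(s).\tag{2}$$

By Schoenberg (1938), these are all the continuous radial kernels with unit diagonal that are positive definite in every dimension. They include the Laplace, Matérn and rational quadratic kernels. The Gaussian kernel $e^{-s\|x-x'\|^2}$ has the feature map

$$\phi_s(x):=e^{-s\|x\|^2}\Big(\sqrt{(2s)^j/j!}\;x^{\otimes j}\Big)_{j\ge0},\tag{3}$$

and we define $\psi_s$ in the same way. Thus $\mathcal C_w$ consists of the functions

$$c(x,y)=\int\langle\phi_s(x),A_s\psi_s(y)\rangle\,\mathrm dw(s)\quad\text{with}\quad\int\|A_s\|_2^2\,\mathrm dw(s)\le1.\tag{4}$$

### 2.2 The learning game

At each round $t\le T$, the environment reveals marginals $(\mu_t,\nu_t)$, which may depend on $c^*$ and on the whole past. The agent draws $\pi_t\in\Pi(\mu_t,\nu_t)$ and observes

$$Y_t:=\langle c^*|\pi_t\rangle+\xi_t .$$

Conditionally on everything that precedes it, $\xi_t$ has mean zero and variance at most $\sigma^2$. The agent knows $T$ and $\sigma$, and we set $\bar\sigma:=\sqrt{\sigma^2+4}$. The regret is

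$$\mathscr R_T:=\mathbb E\sum_{t=1}^T\Big(\langle c^*|\pi_t\rangle-\mathrm{Kant.}(\mu_t,\nu_t,c^*)\Big).\tag{5}$$

We call such marginals *adversarial*. The original BOT game is the case of *fixed* marginals, $(\mu_t,\nu_t)=(\mu,\nu)$ for all $t$.

## 3 Challenges, related work, and contributions

### 3.1 Sequential learning of transport

The closest work is Croissant (2025), which states regret $\tilde{\mathcal O}(T^{(q+2)/(2q+2)})$ for fixed marginals under coefficient decay of order $q$. The revised version (Croissant, 2026) works with the Lebesgue measure and gives $\tilde{\mathcal O}(T^{(q+4)/(2q+4)})$ for marginals with square-integrable densities. Both exponents tend to one as $q\downarrow0$. The revision also asks whether linearity alone, without an inner product, guarantees sub-linear regret.

Guo et al. (2022) treat online transport through convex optimisation, and Zhu and Ryzhov (2023) study semi-discrete problems with parametric costs. Contextual matching bandits such as Lin et al. (2026) allow the participants' features to change, but use finite-dimensional models and one observation per matched pair. Fahli and Galichon (2026, §6.2.1) name as an open direction the problem of allocating while learning, when the marginals react to earlier assignments. Our game allows such reactions, with the best plan for the realised marginals as benchmark.

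### 3.2 On bandit methods

**Linear and kernel bandits.** Optimistic and design-based algorithms have regret governed by a log-determinant or an effective dimension (Abbasi-Yadkori, 2012; Valko et al., 2013; Camilleri et al., 2021). Lower bounds involve the same quantities (Ma and Scarlett, 2026). For a Matérn kernel of smoothness $m$ on $[0,1]^d$, the regret is at least of order $T^{(m+d)/(2m+d)}$ (Scarlett et al., 2017), and this exponent tends to one as $d$ grows. Iwazaki et al. (2025) reach high dimensions through distributional assumptions on the contexts.

**Bandits through regression.** With finitely many arms, online regression gives dimension-free regret of order $T^{3/4}$, with a polynomial dependence on the number of arms (Abe et al., 2003; Foster and Rakhlin, 2020). Foster et al. (2020) handle infinitely many arms in finite dimension, by choosing the action distribution with a log-determinant barrier. Our algorithm follows their template. It replaces the barrier by a trace-power design criterion, of the kind studied by Kiefer (1974), and uses the design to precondition the regression step.

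### 3.3 Challenges and contributions

**Challenges.** Three difficulties stand in the way of a dimension-free bound.

**A)** The cost classes have no finite-dimensional approximation in supremum norm that is uniform over dimensions.

**B)** Successive marginals may have mutually orthogonal features, so the log-determinant can grow linearly in $T$. Even for fixed marginals, treating a truncation error as misspecification can amplify it by the square root of the dimension (Lattimore et al., 2020).

**C)** Radial kernels are generally not products, and Schatten balls are not Hilbert balls.

**Contributions.** We address these in turn.

**1)** We approximate the plans instead of the costs. The factorisation of cross-covariance operators due to Baker (1973) gives a universal approximation rate.

**2)** We give an algorithm which needs this approximation only within each round, and does not amplify its error.

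**3)** We reduce the radial and Schatten classes to this algorithm, and prove lower bounds with the same exponents.

## 4 Solving BOT in every dimension

### 4.1 Marginal constraints compress the set of plans

**Definition 1.** Let $W,N>0$. A subset of the unit ball of a Hilbert space is *$(W,N)$-narrow* if, for every integer $0\le n\le N$, some subspace of dimension at most $n^2$ lies within distance $\sqrt{W/(n+1)}$ of each of its points.

Write $u\otimes v$ for the operator $h\mapsto\langle v,h\rangle u$, and let $M_\pi:=\int\phi(x)\otimes\psi(y)\,\mathrm d\pi$. For $c$ as in (1), we have $\langle c|\pi\rangle=\langle A,M_\pi\rangle$, with the trace pairing.

Define $\Phi:H\to L^2(\mu)$ by $\Phi u=\langle u,\phi(\cdot)\rangle$, and $\Psi:H'\to L^2(\nu)$ likewise. Then $\|\Phi\|_2^2=\int\|\phi\|^2\mathrm d\mu\le1$, and similarly $\|\Psi\|_2\le1$. For $\pi\in\Pi(\mu,\nu)$, define $R_\pi:L^2(\nu)\to L^2(\mu)$ by $\langle f,R_\pi g\rangle=\int f(x)g(y)\,\mathrm d\pi$. The Cauchy–Schwarz inequality and the two marginal constraints give

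$$M_\pi=\Phi^*R_\pi\Psi,\qquad\|R_\pi\|_\infty\le1 .\tag{6}$$

**Lemma 4.1.** *Let $P,P'$ be orthogonal projections of $L^2(\mu)$ and $L^2(\nu)$. For every $\pi\in\Pi(\mu,\nu)$,*

$$\|M_\pi-\Phi^*PR_\pi P'\Psi\|_2\le\|P^\perp\Phi\|_\infty+\|P'^\perp\Psi\|_\infty .\tag{7}$$

*Consequently, $\{M_\pi:\pi\in\Pi(\mu,\nu)\}$ is $(4,N)$-narrow for every $N$.*

*Proof.* The difference equals $\Phi^*P^\perp R_\pi\Psi+\Phi^*PR_\pi P'^\perp\Psi$. Bound the first term using $\|\Psi\|_2\le1$ and the second using $\|\Phi\|_2\le1$. This proves (7).

Now let $P,P'$ project on the $n$ leading left singular vectors of $\Phi,\Psi$. The squared singular values sum to at most one, so each term on the right of (7) is at most $(n+1)^{-1/2}$. The approximant is a linear function of $PR_\pi P'$, which lies in a space of dimension at most $n^2$. Finally, $\|M_\pi\|_2\le1$. □

For fixed marginals, this lemma already bounds the log-determinant of the optimistic analysis by $\mathcal O(T^{2/3})$, for any sequence of plans (Remark B.2). Adversarial marginals need a different algorithm.

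### 4.2 Learning on narrow sets: `CubeRoot`

Suppose that each plan has a known feature $a(\pi)$ in a separable Hilbert space $\mathcal H$, and that $\langle c|\pi\rangle=\langle\theta^*,a(\pi)\rangle$ with $\|\theta^*\|\le1$. Given $(W,N)$, set

$$\tau:=\frac W{N^3},\quad D:=4W^{1/3}N,\quad\mathcal E:=4T\tau^{2/3}+\bar\sigma\sqrt{TD},\quad\kappa:=\sqrt{\frac{\mathcal E}{6DT}},\quad\eta:=\frac1{\bar\sigma\sqrt{TD}}.\tag{8}$$

A *design* $\lambda$ is a finitely supported distribution on the plans of the current round. Let

$$S_\lambda:=\mathbb E_{\pi\sim\lambda}[a(\pi)\otimes a(\pi)],\qquad Q_\lambda:=(S_\lambda+\tau\,\mathrm{Id})^{-1/3}.$$

The agent holds an estimate $\theta_t$, with predicted cost $\ell_t(\pi):=\langle c_0|\pi\rangle+\langle\theta_t,a(\pi)\rangle$. It uses a design such that

$$\mathbb E_\lambda\ell_t-\ell_t(\pi)+\kappa\|Q_\lambda a(\pi)\|^2\le2\kappa D\qquad\text{for all }\pi\in\Pi(\mu_t,\nu_t).\tag{9}$$

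This says that every plan is either predicted to be costly or well explored by $\lambda$. Lemma B.3 shows that such a design exists.

> **Algorithm 1: `CubeRoot`.** Start from $\theta_1=0$. At each round $t$:
> 1. Observe $(\mu_t,\nu_t)$ and choose a design $\lambda_t$ satisfying (9).
> 2. Play $\pi_t\sim\lambda_t$ and receive $Y_t$.
> 3. Set $g_t:=(\ell_t(\pi_t)-Y_t)\,Q_{\lambda_t}a(\pi_t)$.
> 4. Let $\theta_{t+1}$ be the projection of $\theta_t-\eta g_t$ on the unit ball.

**Proposition 4.2.** *If $\{a(\pi):\pi\in\Pi(\mu_t,\nu_t)\}$ is $(W,N)$-narrow at every round, then Algorithm 1 satisfies*

$$\mathscr R_T\le10\,T\sqrt{W/N}+3\,\bar\sigma N^2\sqrt T .$$

*Proof sketch.* Condition (9) bounds the regret of a round in terms of the error $\theta_t-\theta^*$, measured in a norm set by the design. Up to a small remainder, the mean of $g_t$ makes progress in that same norm. With the exponent $1/3$, a single trace controls both the price of exploration and the second moment of $g_t$. Narrowness bounds this trace by $D$. The full proof is in Appendix B.

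The first term is the approximation error, and the second is the usual regret of a linear bandit in dimension $N^2$. Yet the approximating subspaces may be unrelated from one round to the next, and the algorithm never computes them.

### 4.3 Dimension-free regret

**Theorem 4.3.** *Let $\phi,\psi$ be known and $c\in\mathcal C_2(\phi,\psi)$. For adversarial marginals, Algorithm 1 achieves*

$$\mathscr R_T\le23\,\bar\sigma^{1/5}\,T^{9/10}.$$

*Proof.* Apply Lemma 4.1 and Proposition 4.2 with $a(\pi)=M_\pi$, $W=4$ and $N=(T/\bar\sigma^2)^{1/5}$. □

The theorem assumes no eigenvalue decay, no continuity of the cost and no regularity of the marginals. From now on, $C,C_1,C_2,\dots$ denote universal constants.

**Theorem 4.4.** *Let $\mathcal X,\mathcal Y$ be Euclidean or separable Hilbert spaces.*

*(i) For every known $w$, there is an algorithm such that, for adversarial marginals and all $c\in\mathcal C_w$,*
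$$\mathscr R_T\le C\bar\sigma^{1/5}\,T^{9/10}\log^{1/2}(T+2).$$

*(ii) For any fixed marginals, there is a single algorithm such that, for all $w$ and all $c\in\mathcal C_w$,*
$$\mathscr R_T\le C\bar\sigma^{1/5}\,T^{9/10}\log^{7/2}(T+2).$$

*Proof sketch.* Inequality (7) applies at each bandwidth $s$, but narrowness needs projections that do not depend on $s$. A maximal ergodic inequality supplies them, at the price of a logarithm. For (ii), we assemble these projections into a feature map that does not involve $w$. The full proof is in Appendix C.

### 4.4 Optimality and limits

In all lower bounds, $c_0=0$, the marginals are fixed, and the noise is i.i.d. $\mathcal N(0,\sigma^2)$. Let

$$\rho_w:=\Big(\int4s^2e^{-4s}\,\mathrm dw(s)\Big)^{1/2}\le1 .$$

This number is positive unless $K_w$ is constant. The lower bounds are proved in Appendix D.

**Theorem 4.5.** *Let $T\ge\sigma^2>0$ and $d:=\lceil(25T/\sigma^2)^{1/5}\rceil$, and let $\mu=\nu$ be uniform on the unit sphere of $\mathbb R^d$. Every algorithm has*

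- *$\mathscr R_T\ge\frac14\sigma^{1/5}T^{9/10}$ for some $c\in\mathcal C_2(\mathrm{id},\mathrm{id})$;*
- *for each $w$, $\mathscr R_T\ge\frac{\rho_w}4\sigma^{1/5}T^{9/10}$ for some $c\in\mathcal C_w$.*

For $1\le\sigma^2\le T$, Theorem 4.3 is therefore sharp up to a universal constant. Moreover, the analytic Gaussian kernel and the non-differentiable Laplace kernel have the same dimension-free exponent.

Neither the marginal constraints nor the structure of the kernel can simply be dropped.

**Proposition 4.6.** *Let $\sigma=1$ and $m=16T$.*

*(a) Let $\mu$ be the Dirac mass at the first basis vector of $\mathbb R^m$. Let the agent and the benchmark use any second marginal on the unit sphere. Then every algorithm has regret at least $\rho_wT/2$ for some $c\in\mathcal C_w$.*

*(b) Let $\mu=\nu$ be uniform on $\mathbb Z/m\mathbb Z$. Then every algorithm has regret at least $T/2$ for some cost in the unit RKHS ball of the kernel $\mathbb 1\{y-x=y'-x'\}$.*

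The next result measures how far the inner product structure on the costs can be weakened.

**Theorem 4.7.** *Let $\sigma=1$.*

*(i) Let $2\le p<\infty$. For any known $\phi,\psi$ and fixed marginals, some algorithm has $\mathscr R_T\le C\,T^{1-1/(4p+2)}$ for all $c\in\mathcal C_p(\phi,\psi)$.*

*(ii) Let $2\le p\le\infty$. For uniform marginals on a sphere whose dimension depends on $p$ and $T$, every algorithm has $\mathscr R_T\ge C^{-1}T^{1-1/(4p+2)}$ for some $c\in\mathcal C_p(\mathrm{id},\mathrm{id})$.*

At $p=\infty$ the costs are still bounded and bilinear, but the worst-case regret is linear. So linearity alone does not give dimension-free learning, while a bound in any finite Schatten norm does.

### 4.5 An implementable variant

Checking (9) means maximising a convex function over the plans, which may be expensive. Explicit exploration avoids this at the price of a larger exponent. The algorithm and its analysis are in Appendix E.

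**Theorem 4.8.** *Let $\phi,\psi$ be known, $c\in\mathcal C_2(\phi,\psi)$ and $|c_0|\le1$. For adversarial, finitely supported marginals, Algorithm 2 plays exact couplings and satisfies*

$$\mathscr R_T\le(12+6\sqrt{\bar\sigma})\,T^{12/13}.$$

*Each round uses at most one discrete OT solve and a bounded number of eigendecompositions of Gram matrices. The number of kernel evaluations and other arithmetic operations is polynomial in $T$ and the support sizes.*

## 5 Conclusion and open directions

For product and radial kernels, fixing both marginals turns a bandit problem with linear worst-case regret into one with regret exponent $9/10$, uniformly over dimensions. When the kernel is known, the exponent is unchanged if an adversary chooses the marginals. The rate is slow, and particular marginals can allow faster ones.

Several questions remain. Can the exponent $9/10$ be attained in polynomial time? Theorem 4.5 uses continuous marginals, so what is the rate when the supports have size polynomial in $T$? Are the logarithms in Theorem 4.4 necessary? Does Theorem 4.7 extend to adversarial marginals, or to $p<2$?

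# Appendices

## A Preliminaries

We use Hölder's inequality for Schatten norms and the following standard facts.

**Functional calculus.** If $f$ is $L$-Lipschitz on $[0,\infty)$ and $X,X'$ are positive Hilbert–Schmidt operators, then $\|f(X)-f(X')\|_2\le L\|X-X'\|_2$. Indeed, in terms of their eigenpairs $(x_i,u_i)$ and $(x'_j,u'_j)$, the squared left side is $\sum_{i,j}(f(x_i)-f(x_j'))^2\langle u_i,u_j'\rangle^2$.

**Polar form.** Let $\Sigma:=\Phi^*\Phi=\int\phi\otimes\phi\,\mathrm d\mu$ and $\Sigma':=\Psi^*\Psi$. Both have trace at most one. Polar decomposition in (6) gives

$$M_\pi=\Sigma^{1/2}\tilde R_\pi\Sigma'^{1/2},\qquad\|\tilde R_\pi\|_\infty\le1.\tag{10}$$

This uses only $\int\|\phi\|^2\mathrm d\mu\le1$ and $\int\|\psi\|^2\mathrm d\nu\le1$.

**Gradient descent.** Let $\theta_1=0$, let $\theta_{t+1}$ be the projection of $\theta_t-\eta g_t$ on the unit ball, and let $e_t:=\theta_t-\theta^*$ with $\|\theta^*\|\le1$. Then $\|e_t\|\le2$. Summing $\|e_{t+1}\|^2\le\|e_t-\eta g_t\|^2$ gives

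$$\sum_{t=1}^T\langle e_t,g_t\rangle\le\frac1{2\eta}+\frac\eta2\sum_{t=1}^T\|g_t\|^2.\tag{11}$$

## B Analysis of `CubeRoot`

Throughout this appendix, the features of each round form a $(W,N)$-narrow set.

### B.1 Designs

**Lemma B.1.** *Every design satisfies $\mathbb E_\lambda\|Q_\lambda a(\pi)\|^2=\operatorname{tr}(Q_\lambda^2S_\lambda)\le D$.*

*Proof.* Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $S_\lambda$. By Ky Fan's principle, $\sum_{j>n^2}s_j\le\mathbb E_\lambda\operatorname{dist}(a(\pi),V)^2$ for every subspace $V$ of dimension at most $n^2$. For $u\ge\tau$, the integer $n=\lfloor(W/u)^{1/3}\rfloor$ is at most $N$, so

$$\sum_j\min(s_j,u)\le n^2u+\frac W{n+1}\le2W^{2/3}u^{1/3}.\tag{12}$$

For every $s\ge0$,

$$\frac s{(s+\tau)^{2/3}}\le\frac23\int_{\max(s,\tau)}^\infty s\,u^{-5/3}\,\mathrm du\le\frac23\int_\tau^\infty\min(s,u)\,u^{-5/3}\,\mathrm du .$$

Summing over the eigenvalues and using (12) gives $\operatorname{tr}(Q_\lambda^2S_\lambda)\le4W^{2/3}\tau^{-1/3}=D$. □

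**Remark B.2.** For product kernels, (12) holds for all $u>0$ with $W=4$. For $v>0$ we have $\log(1+s/v)=\int_0^\infty\min(s,u)(u+v)^{-2}\mathrm du$. Also $\int_0^\infty u^{1/3}(1+u)^{-2}\mathrm du=\Gamma(4/3)\Gamma(2/3)<1.3$. Apply this with $v=r/T$ to the uniform design on any $\pi_1,\dots,\pi_T\in\Pi(\mu,\nu)$. For every ridge parameter $r>0$, we get

$$\log\det\Big(\mathrm{Id}+r^{-1}\sum_{t=1}^TM_{\pi_t}\otimes M_{\pi_t}\Big)\le7\,(T/r)^{2/3}.$$

**Lemma B.3.** *A design satisfying (9) exists.*

*Proof.* With $s_j$ the eigenvalues of $S_\lambda$, let

$$J(\lambda):=\mathbb E_\lambda\ell_t-3\kappa\sum_j\big[(s_j+\tau)^{1/3}-\tau^{1/3}\big].$$

This is bounded below, because $\ell_t$ is bounded and the sum is at most $\tau^{-2/3}\operatorname{tr}(S_\lambda)/3$.

Fix a design $\lambda$ and a plan $\pi$. Put $\Delta:=a(\pi)\otimes a(\pi)-S_\lambda$, so that $\|\Delta\|_2\le2$. For $h\in[0,1]$, let $F(h):=J((1-h)\lambda+h\delta_\pi)$. Only finitely many features are involved, so we may differentiate in their span:

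$$F'(h)=\ell_t(\pi)-\mathbb E_\lambda\ell_t-\kappa\operatorname{tr}\big[(S_\lambda+h\Delta+\tau\,\mathrm{Id})^{-2/3}\Delta\big].$$

By the functional calculus bound, $F'$ is Lipschitz with constant $\Lambda:=\kappa\max(3\tau^{-5/3},D)$. If $F'(0)<-\kappa D$, then the step $h=\kappa D/\Lambda\le1$ lowers $J$ by at least $\iota:=(\kappa D)^2/(2\Lambda)$.

Choose $\lambda$ with $J(\lambda)<\inf J+\iota$. Then $F'(0)\ge-\kappa D$ for every $\pi$, that is,

$$\mathbb E_\lambda\ell_t-\ell_t(\pi)+\kappa\|Q_\lambda a(\pi)\|^2\le\kappa D+\kappa\operatorname{tr}(Q_\lambda^2S_\lambda).$$

Lemma B.1 now gives (9). □

The objective $J$ and the constraint on the support of $\lambda$ are jointly Borel in $(\lambda,\mu_t,\nu_t,\theta_t)$. Near-minimisers can therefore be selected in a universally measurable way (Bertsekas and Shreve, 1978, Prop. 7.50).

### B.2 Proof of Proposition 4.2

Fix a round and write $\lambda,S,Q$ for $\lambda_t,S_{\lambda_t},Q_{\lambda_t}$. Let $\mathbb E_t$ be the expectation given the past and the current marginals. We have $\langle c^*|\pi\rangle=\ell_t(\pi)-\langle e_t,a(\pi)\rangle$. For every vector $a$,

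$$|\langle e_t,a\rangle|\le\kappa\|Qa\|^2+\frac1{4\kappa}\|Q^{-1}e_t\|^2 .$$

Apply this to $a(\pi_t)$ and to $a(\pi)$, for any admissible $\pi$. Using (9) and Lemma B.1,

$$\begin{aligned}\mathbb E_t\langle c^*|\pi_t\rangle-\langle c^*|\pi\rangle&\le\mathbb E_\lambda\ell_t-\ell_t(\pi)+\kappa\|Qa(\pi)\|^2+\kappa D+\frac{\|Q^{-1}e_t\|^2}{2\kappa}\\&\le3\kappa D+\frac{\|Q^{-1}e_t\|^2}{2\kappa}.\end{aligned}\tag{13}$$

Since $Q^{-2}=QS+\tau Q\preceq QS+\tau^{2/3}\,\mathrm{Id}$, we have

$$\|Q^{-1}e_t\|^2\le\langle e_t,QSe_t\rangle+4\tau^{2/3}.$$

Next, $g_t=(\langle e_t,a(\pi_t)\rangle-\xi_t)\,Qa(\pi_t)$. Hence $\mathbb E_tg_t=QSe_t$, and $\mathbb E_t\|g_t\|^2\le\bar\sigma^2D$ by Lemma B.1. Taking expectations in (11) yields

$$\mathbb E\sum_{t=1}^T\|Q_{\lambda_t}^{-1}e_t\|^2\le\bar\sigma\sqrt{TD}+4T\tau^{2/3}=\mathcal E .$$

Take the supremum over $\pi$ in (13) and sum over the rounds. This gives $\mathscr R_T\le3\kappa DT+\mathcal E/(2\kappa)=\sqrt{6DT\mathcal E}$. With $x:=T\sqrt{W/N}$ and $y:=\bar\sigma N^2\sqrt T$, the choices (8) give

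$$6DT\mathcal E=96x^2+48xy\le(10x+3y)^2 .\qquad\square$$

## C Regret bounds for radial and Schatten classes

### C.1 Common projections for all bandwidths

Let $\Phi_s$ be the operator of Section 4.1 built from $\phi_s$ and $\mu$. Then $k_s:=\Phi_s\Phi_s^*$ is the integral operator on $L^2(\mu)$ with kernel $e^{-s\|x-x'\|^2}$, and it has trace one.

The following tool is assembled from known ideas. Its first two steps prove the maximal ergodic inequality of Yeadon (1977) in a special case, through a fixed-point form of the classical filling scheme. The use of analyticity to pass from averages to fixed times goes back to Stein (1970), and to Junge and Xu (2007) for operators.

**Lemma C.1.** *For every $\mu$ and every integer $n\ge0$, there is a subspace $U_n\subset L^2(\mu)$ of dimension at most $n$ such that*

$$\sup_{s\ge0}\|P_{U_n}^\perp\Phi_s\|_\infty^2\le C_1\frac{\log(n+2)}{n+1}.$$

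*Proof.* The case $n=0$ is immediate, so let $n\ge1$.

*Step 1: a fixed point.* For $\delta>0$, let $\mathsf T$ multiply the kernel of a Hilbert–Schmidt operator by $e^{-\delta^2}e^{-\delta\|x-x'\|^2}$. This is a strict contraction for $\|\cdot\|_2$. Let $f_i$ be the coordinates of $\phi_\delta$ in an orthonormal basis, viewed as multiplication operators. Then $\sum_if_i^2=1$ and $\mathsf TX=e^{-\delta^2}\sum_if_iXf_i$. So $\mathsf T$ preserves positivity, and increases neither the trace nor the operator norm of a positive operator.

By the functional calculus bound, $V\mapsto(k_0+\mathsf TV-n^{-1}\mathrm{Id})_+$ is a strict contraction of the cone of positive Hilbert–Schmidt operators. Let $V$ be its fixed point. It has finite rank, because $k_0+\mathsf TV$ is compact.

The operator $B:=k_0+\mathsf TV-V$ satisfies $0\preceq B\preceq n^{-1}\mathrm{Id}$, and equals $n^{-1}\mathrm{Id}$ on the range of $V$. Since $\operatorname{tr}B\le\operatorname{tr}k_0=1$, the rank of $V$ is at most $n$. Telescoping $k_0=B+V-\mathsf TV$ gives, for every $m\ge1$,

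$$\sum_{i=0}^{m-1}e^{-i\delta^2}k_{i\delta}=\sum_{i=0}^{m-1}\mathsf T^ik_0\preceq\frac mn\,\mathrm{Id}+V.\tag{14}$$

*Step 2: averages.* Let $P_\delta$ project on the range of $V$. Choose an orthonormal basis of this range, padded with zeros to length $n$. Along some sequence $\delta\to0$, these $n$ vectors converge weakly. Let $U_n$ be the span of their limits.

Fix a unit vector $u\perp U_n$, so that $\|P_\delta u\|\to0$. Let

$$h(s):=\langle u,k_su\rangle=\iint u(x)u(x')e^{-s\|x-x'\|^2}\,\mathrm d\mu(x)\,\mathrm d\mu(x').$$

This function is continuous and non-negative on $[0,\infty)$. Testing (14) on $P_\delta^\perp u$ and using $\|k_s\|_\infty\le1$ gives

$$\frac1m\sum_{i=0}^{m-1}h(i\delta)\le\frac{e^{m\delta^2}}n+2\|P_\delta u\|.$$

Take $m=\lceil r/\delta\rceil$ and let $\delta\to0$. We obtain $\int_0^rh\le r/n$ for every $r>0$.

*Step 3: a fixed bandwidth.* The function $h$ is holomorphic and bounded by one on the right half-plane. For $s>0$, the function $g(v):=h(s+sv/2)$ is thus bounded by one on the disc $|v|<2$. By Cauchy's estimates, its Taylor polynomial $q$ of degree $L:=\lceil\log_2n\rceil$ is within $2^{-L}\le1/n$ of $g$ on $[-1,1]$. Step 2 gives $\int_{-1}^1g\le3/n$. As $g\ge0$ there, $\int_{-1}^1|q|\le5/n$.

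The trigonometric polynomial $q(\cos\vartheta)\sin\vartheta$ has at most $2L+3$ non-zero Fourier coefficients. Each is bounded by its mean modulus over a period, which is at most $\frac13\int_{-1}^1|q|$. Evaluating where $\cos\vartheta=0$ gives

$$\|\Phi_s^*u\|^2=h(s)=q(0)\le\frac{5(L+1)}n .$$

The case $s=0$ follows by continuity. Taking the supremum over $u$ completes the proof. □

### C.2 Proof of Theorem 4.4

In both parts, take $N=(T/\bar\sigma^2)^{1/5}\le T$.

**Part (i).** Let $\mathcal H$ be the $L^2(w)$ space of Hilbert–Schmidt-valued functions of $s$, and set

$$a(\pi):=\Big(\int\phi_s(x)\otimes\psi_s(y)\,\mathrm d\pi\Big)_{s\ge0},\qquad\theta^*:=(A_s)_{s\ge0}.$$

Both have norm at most one, and $\langle c|\pi\rangle=\langle\theta^*,a(\pi)\rangle$ by (4).

Let $P,P'$ be the projections given by Lemma C.1 for $\mu_t,\nu_t$. The family $(\Phi_s^*PR_\pi P'\Psi_s)_s$ is a linear function of $PR_\pi P'$, so it lies in a subspace of dimension at most $n^2$. Squaring (7) and integrating against $w$ shows that the features are $(4C_1\log(T+2),N)$-narrow. Proposition 4.2 concludes.

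**Part (ii).** Let $F_0:=\{0\}$ and $F_{j+1}:=F_j+U_{2^j}$. Let $\Delta_j$ project on $F_{j+1}\ominus F_j$, so that its rank is at most $2^j$. Lemma C.1 gives

$$\|\Delta_j\Phi_s\|_\infty^2\le\|P_{F_j}^\perp\Phi_s\|_\infty^2\le C_2(j+1)2^{-j}.$$

In particular, $\Phi_s=\sum_{j\ge0}\Delta_j\Phi_s$. Set

$$b_j:=2C_2(j+1)^32^{-j},\qquad G:=\sum_jb_j^{1/2}\Delta_j,\qquad\tilde\Phi_s:=\sum_jb_j^{-1/2}\Delta_j\Phi_s .$$

Then $\Phi_s=G\tilde\Phi_s$. By orthogonality, $\|\tilde\Phi_s\|_\infty^2\le\sum_j\frac1{2(j+1)^2}\le1$. Define $\Delta'_j,G',\tilde\Psi_s$ from $\nu$ in the same way. We use the feature $a(\pi):=GR_\pi G'$, which does not involve $w$.

Because $R_\pi$ is a contraction, $\|\Delta_iR_\pi\Delta_j'\|_2^2\le2^{\min(i,j)}$. Therefore, for every integer $J\ge0$,

$$\sum_{\max(i,j)\ge J}\|\Delta_ia(\pi)\Delta_j'\|_2^2\le\sum_{\max(i,j)\ge J}b_ib_j2^{\min(i,j)}\le C_3(J+1)^72^{-J},\tag{15}$$

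where we may take $C_3\ge1$. The case $J=0$ gives $\|a(\pi)\|_2^2\le C_3$. The blocks with $i,j<J$ span a space of dimension at most $(2^J-1)^2$. Taking $J=\lfloor\log_2(n+1)\rfloor$ in (15) shows that the features $a(\pi)/\sqrt{C_3}$ are $(C\log^7(T+2),N)$-narrow.

Finally, for any $w$ and any $c$ as in (4), identity (6) gives

$$\langle c|\pi\rangle=\int\langle A_s,\tilde\Phi_s^*a(\pi)\tilde\Psi_s\rangle\,\mathrm dw(s)=\langle\theta^*,a(\pi)\rangle,\qquad\theta^*:=\int\tilde\Phi_sA_s\tilde\Psi_s^*\,\mathrm dw(s),$$

and $\|\theta^*\|_2\le\int\|A_s\|_2\,\mathrm dw\le1$. Divide the features, costs and observations by $\sqrt{C_3}$, and apply Proposition 4.2. □

### C.3 Proof of Theorem 4.7(i)

The case $p=2$ is Theorem 4.3, so let $p>2$. Put $\alpha:=\frac14-\frac1{2p}$ and $\beta:=\frac14+\frac1{2p}$, so that $\alpha+\beta=2\alpha+\frac1p=\frac12$. By (10), $\langle c|\pi\rangle=\langle\theta^*,a(\pi)\rangle$ with

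$$\theta^*:=\Sigma^\alpha A\,\Sigma'^\alpha,\qquad a(\pi):=\Sigma^\beta\tilde R_\pi\Sigma'^\beta .$$

Hölder's inequality gives $\|\theta^*\|_2\le\|\Sigma^\alpha\|_{1/\alpha}\|A\|_p\|\Sigma'^\alpha\|_{1/\alpha}\le1$.

Let $P,P'$ project on the $n$ leading eigenvectors of $\Sigma,\Sigma'$. Then

$$\|P^\perp a(\pi)\|_2\le\|P^\perp\Sigma^{1/p}\|_\infty\|\Sigma^\alpha\|_{1/\alpha}\|\Sigma'^\beta\|_{1/\beta}\le(n+1)^{-1/p},$$

and the same bound holds for $a(\pi)P'^\perp$. The case $n=0$ gives $\|a(\pi)\|_2\le1$. In general, $\|a(\pi)-Pa(\pi)P'\|_2\le2(n+1)^{-1/p}$.

The features are thus $(W,N)$-narrow with $W=4(N+1)^{1-2/p}$. For $N=T^{p/(4p+2)}\ge1$, Proposition 4.2 gives

$$\mathscr R_T\le10\sqrt8\,TN^{-1/p}+3\sqrt5\,N^2\sqrt T\le36\,T^{1-1/(4p+2)}.\qquad\square$$

## D Lower bounds

### D.1 Random bilinear costs on spheres

We use the hypercube method, which is standard for linear bandits (Dani et al., 2008).

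**Lemma D.1.** *Let $\mu=\nu$ be uniform on the unit sphere of $\mathbb R^d$, and let $Z$ be uniform on $\{\pm1\}^{d\times d}$. Let $c(x,y)=\delta\,x^\top Zy$ with $0<\delta\le\sigma d^{3/2}/(5\sqrt T)$. For every algorithm, the regret averaged over $Z$ is at least $T\delta\sqrt d/2$. For each $Z$, it lies in $[0,2T\delta\sqrt d]$.*

*Proof.* Here $M_\pi=\int xy^\top\mathrm d\pi$ and $\Sigma=\Sigma'=\mathrm{Id}/d$. By (10), $\|M_\pi\|_2^2\le1/d$. Since $\|Z\|_2=d$, we have $|\langle c|\pi\rangle|\le\delta\sqrt d$, which proves the last claim.

*The optimum.* For an orthogonal matrix $O$, the plan $y=O^\top x$ has $M_\pi=O/d$. So $\mathrm{Kant.}(\mu,\nu,c)\le-\delta\|Z\|_1/d$. A direct count gives $\mathbb E\|Z\|_4^4=\mathbb E\operatorname{tr}[(ZZ^\top)^2]\le2d^3$. By Hölder's inequality,

$$d^2=\mathbb E\|Z\|_2^2\le(\mathbb E\|Z\|_1)^{2/3}(2d^3)^{1/3}.$$

Hence $\mathbb E\,\mathrm{Kant.}(\mu,\nu,c)\le-\delta\sqrt{d/2}$.

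*The learner.* Let $\hat Z$ be the conditional expectation of $Z$ given the agent's random seed and all $T$ observations. Fix $(i,j)$ and condition on the other entries of $Z$. Let $p_\pm$ be the densities of the history when $Z_{ij}=\pm1$. Jensen's inequality and the bound $(u-v)\log(u/v)\ge2(u-v)^2/(u+v)$ give

$$\mathbb E\hat Z_{ij}^2\le\mathbb E\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\frac14\,\mathbb E\big[\mathrm{KL}(p_+\|p_-)+\mathrm{KL}(p_-\|p_+)\big]=\frac{\delta^2}{\sigma^2}\,\mathbb E\sum_{t=1}^T(M_{\pi_t})_{ij}^2 .$$

The equality is the chain rule for Gaussian observations, since flipping $Z_{ij}$ shifts the mean of $Y_t$ by $2\delta(M_{\pi_t})_{ij}$. Summing over $(i,j)$ gives $\mathbb E\|\hat Z\|_2^2\le\delta^2T/(\sigma^2d)$.

As $\pi_t$ is determined by the history, the Cauchy–Schwarz inequality yields

$$\mathbb E\langle c|\pi_t\rangle=\delta\,\mathbb E\langle\hat Z,M_{\pi_t}\rangle\ge-\frac{\delta^2\sqrt T}{\sigma d}\ge-\frac{\delta\sqrt d}5 .$$

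We conclude because $2^{-1/2}-\frac15>\frac12$. □

### D.2 Proof of Theorem 4.5

Take $\delta=\rho/d$ with $0<\rho\le1$, so that $\|\delta Z\|_2=\rho$. The choice of $d$ gives $d^{5/2}\ge5\sqrt T/\sigma$, so Lemma D.1 applies. Since $T\ge\sigma^2$, we also have $d\le3(T/\sigma^2)^{1/5}$. Some $Z$ therefore has regret at least

$$\frac{\rho T}{2\sqrt d}\ge\frac\rho4\,\sigma^{1/5}T^{9/10}.$$

The first claim is the case $\rho=1$.

For the second claim, we may assume $\rho_w>0$, and we take $\rho=\rho_w$. It remains to show that $x^\top Ay$ agrees on the spheres with an element of $\mathcal C_w$ whenever $\|A\|_2\le\rho_w$. Let $A_s$ act as $2se^{-2s}\rho_w^{-2}A$ between the degree-one components of (3), and as zero elsewhere. For unit vectors $x,y$,

$$\langle\phi_s(x),A_s\psi_s(y)\rangle=4s^2e^{-4s}\rho_w^{-2}\,x^\top Ay .$$

This integrates to $x^\top Ay$, and $\int\|A_s\|_2^2\,\mathrm dw=\|A\|_2^2/\rho_w^2\le1$. □

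### D.3 Proof of Theorem 4.7(ii)

A random sign matrix satisfies $\mathbb E\|Z\|_\infty\le C_4\sqrt d$ for a universal $C_4\ge1$ (Vershynin, 2018, §4.4). Take

$$d:=\lceil T^{1/(4+2/p)}\rceil,\qquad\delta:=\frac{d^{-1/2-1/p}}{8C_4}.$$

Then $d^{2+1/p}\ge\sqrt T$, so Lemma D.1 applies.

By Markov's inequality, $\|\delta Z\|_p\le\delta d^{1/p}\|Z\|_\infty\le1$ with probability at least $7/8$. The other matrices contribute at most $T\delta\sqrt d/4$ to the average regret. Hence some $Z$ with $\|\delta Z\|_p\le1$ has regret at least

$$\frac{T\delta\sqrt d}4=\frac{Td^{-1/p}}{32C_4}\ge\frac{T^{1-1/(4p+2)}}{64C_4}.\qquad\square$$

### D.4 Proof of Proposition 4.6

In case (a), let $\rho=\rho_w$, $a(\pi)=\int y\,\mathrm d\pi$ and $c^{(i)}(x,y)=-\rho\,x_1y_i$. By Appendix D.2, $c^{(i)}$ agrees on the spheres with an element of $\mathcal C_w$. In case (b), let $\rho=1$, let $a(\pi)\in\mathbb R^m$ be the law of $y-x$ under $\pi$, and let $c^{(i)}=-\mathbb 1\{y-x=i\}$, which has RKHS norm one.

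In both cases $\|a(\pi)\|\le1$, $\langle c^{(i)}|\pi\rangle=-\rho\,a(\pi)_i$, and the optimal value is $-\rho$.

Let $\mathbb P_i$ be the law of the history under $c^{(i)}$, for $1\le i\le m$, and $\mathbb P_0$ its law under the zero cost. Put $\bar a_i:=T^{-1}\sum_ta(\pi_t)_i\in[-1,1]$. Then $\sum_i\bar a_i\le\sqrt m$ and $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le T/2$. Pinsker's and Jensen's inequalities give

$$\frac1m\sum_i\mathbb E_i\bar a_i\le\frac1m\sum_i\Big(\mathbb E_0\bar a_i+\sqrt{2\,\mathrm{KL}(\mathbb P_0\|\mathbb P_i)}\Big)\le\frac1{\sqrt m}+\sqrt{\frac Tm}\le\frac12 .$$

The regret under $c^{(i)}$ is $\rho T(1-\mathbb E_i\bar a_i)$, which is at least $\rho T/2$ for some $i$. □

## E The implementable algorithm

Set $\epsilon:=T^{-1/13}$ and $\eta:=\epsilon^{7/2}/(\bar\sigma\sqrt T)$. Let $\theta^*=A$ and $\ell_t(\pi):=\langle c_0|\pi\rangle+\langle\theta_t,M_\pi\rangle$.

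At round $t$, let $\bar\phi:=\phi-\int\phi\,\mathrm d\mu_t$ and $\Sigma:=\int\bar\phi\otimes\bar\phi\,\mathrm d\mu_t$, so that $\operatorname{tr}\Sigma\le1$. Let $P$ project on the eigenvectors of $\Sigma$ with eigenvalue at least $\epsilon^2$. Primes denote the same objects for $\psi$ and $\nu_t$.

> **Algorithm 2.** Start from $\theta_1=0$. At each round, with probability $1-\epsilon$, play a minimiser of $\ell_t$ and set $g_t=0$. Otherwise:
> 1. Draw independent standard Gaussian vectors $\zeta,\zeta'$ in the spans of $\phi(\operatorname{supp}\mu_t)$ and $\psi(\operatorname{supp}\nu_t)$.
> 2. Let $f(x):=\|\phi(x)\|\operatorname{sign}\langle\zeta,\phi(x)\rangle$ and $\bar f:=f-\int f\,\mathrm d\mu_t$. Define $f',\bar f'$ likewise.
> 3. Play the plan $\pi_t$ with density $1+\bar f(x)\bar f'(y)/4$ with respect to $\mu_t\otimes\nu_t$.
> 4. Set $g_t:=(\ell_t(\pi_t)-Y_t)\,(\Sigma^{-1/2}P\zeta)\otimes(\Sigma'^{-1/2}P'\zeta')$.
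>
> In both cases, $\theta_{t+1}$ is the projection of $\theta_t-\eta g_t$ on the Hilbert–Schmidt unit ball.

The functions $\bar f,\bar f'$ are centred and bounded by $2$, so step 3 defines an exact coupling.

**Proof of Theorem 4.8.** Put $r_t:=\|P\Sigma^{1/4}e_t\Sigma'^{1/4}P'\|_2$ and $M_0:=M_{\mu_t\otimes\nu_t}$.

*Greedy rounds.* Applying (10) to the centred features gives $M_\pi-M_0=\Sigma^{1/2}\tilde R_\pi\Sigma'^{1/2}$. As in Lemma 4.1, this operator is within $2\epsilon$ of $P(M_\pi-M_0)P'$ in Hilbert–Schmidt norm. Hölder's inequality gives $\|\Sigma^{1/4}\tilde R_\pi\Sigma'^{1/4}\|_2\le1$. Hence every plan satisfies

$$|\langle e_t,M_\pi-M_0\rangle|\le r_t+4\epsilon .$$

A greedy round therefore has regret at most $2r_t+8\epsilon$.

*Exploration rounds.* Each has regret at most $4$, since $|c^*|\le2$. In such a round, $M_{\pi_t}=M_0+\frac14v\otimes v'$ with $v:=\int f\bar\phi\,\mathrm d\mu_t$ and $v'$ defined likewise.

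Let $\gamma$ be the mean absolute value of a standard Gaussian, so that $\gamma^2/4>1/7$. Rotation invariance gives $\mathbb E[f(x)\zeta]=\gamma\phi(x)$, and thus $\mathbb E[\zeta\otimes v]=\gamma\Sigma$. Moreover,

$$\langle e_t,v\otimes v'\rangle\,\zeta\otimes\zeta'=(\zeta\otimes v)\,e_t\,(v'\otimes\zeta').$$

By independence, this has mean $\gamma^2\Sigma e_t\Sigma'$. The terms of $g_t$ involving $M_0$ or $\xi_t$ have mean zero. Accounting for the exploration probability,

$$\mathbb E_t\langle e_t,g_t\rangle=\frac{\epsilon\gamma^2}4\langle e_t,P\Sigma^{1/2}e_t\Sigma'^{1/2}P'\rangle\ge\frac\epsilon7\,r_t^2 .$$

The rank of $P$ is at most $\epsilon^{-2}$, so $\mathbb E\|\Sigma^{-1/2}P\zeta\|^2\le\epsilon^{-4}$, and likewise with primes. Thus $\mathbb E_t\|g_t\|_2^2\le\bar\sigma^2\epsilon^{-7}$.

*Summation.* Inequality (11) now gives

$$\frac1T\sum_{t=1}^T\mathbb Er_t^2\le7\bar\sigma\,T^{-1/2}\epsilon^{-9/2}=7\bar\sigma\epsilon^2 .$$

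By Jensen's inequality,

$$\mathscr R_T\le T\big(4\epsilon+8\epsilon+2\epsilon\sqrt{7\bar\sigma}\big)\le(12+6\sqrt{\bar\sigma})\,T^{12/13}.$$

*Computation.* The iterate $\theta_t$ is a sum of fewer than $t$ rank-one operators, whose factors are linear combinations of observed features. Its norm and its cost matrix on the current supports are computed from kernel evaluations. The vectors $\zeta$ and $\Sigma^{-1/2}P\zeta$ are obtained from the eigendecompositions of the Gram matrix of the current support and of its weighted, centred version. The same holds with primes. Minimising $\ell_t$ is one discrete OT problem. □
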